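\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[a4paper,margin=2cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Fix}{\mathrm{Fix}\,}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{On the variation and the fluctuations of algorithms\\ with Tikhonov regularization terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dinis and Pinto computed a rate of metastability for the Krasnosel'ski\u{\i}-Mann iteration with Tikhonov regularization terms. We strengthen metastability to bounds on the $r$-variation and on the number of $\varepsilon$-fluctuations. For a class of parameters which contains all their monotone regularization schedules, we give explicit necessary and sufficient conditions for a uniform fluctuation bound, and for a uniform $r$-variation bound with $r\geq 3$. The exponent $3$ is optimal, for a reason that does not appear with affine maps, and it drops to $2$ under a convexity condition. For all the parameters considered by Dinis and Pinto, we lower the number of iterations in the rate of metastability from quartic to quadratic.
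\end{abstract}

\section{Introduction}

Splitting methods for monotone inclusions, such as the forward-backward and the Douglas-Rachford algorithms, are instances of the Krasnosel'ski\u{\i}-Mann iteration for a nonexpansive map $T$ on a Hilbert space $H$, and in general their convergence is only weak (see \cite{BC}). Bo\c{t}, Csetnek and Meier \cite{BCM} proved strong convergence for the variant
\begin{equation}\tag{$\mathsf{T\textup{-}KM}$}\label{TKM}
x_{n+1}=\beta_n x_n+\lambda_n(T(\beta_nx_n)-\beta_nx_n),
\end{equation}
where $(\beta_n),(\lambda_n)\subset(0,1]$ and the factors $\beta_n\to1$ act as a Tikhonov regularization. Iterations of this kind do not in general have computable rates of convergence \cite{Neu}. Dinis and Pinto \cite{DP} obtained instead a uniform rate of metastability. Such rates were later found in CAT(0) spaces \cite{CKL,DP2}, for families of maps \cite{Che}, and most recently for a generalized Halpern iteration \cite{DL}. For an error $\varepsilon$, the rates in both \cite{DP} and \cite{DL} iterate a function a number of times of order $\varepsilon^{-4}$.

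A uniform bound on the number of $\varepsilon$-fluctuations is strictly more informative than a uniform rate of metastability \cite{AR,KS}, and a bound on the $r$-variation gives a fluctuation bound of order $\varepsilon^{-r}$. The model result is due to Jones, Ostrovskii and Rosenblatt \cite{JOR}: the ergodic averages of a linear contraction on $H$ have bounded $2$-variation. These averages correspond to \eqref{TKM} with $T$ affine, $\lambda_n=1$ and $\beta_n=1-\frac1{n+2}$. Avigad and Rute \cite{AR} treated linear maps on uniformly convex spaces.

In this paper we determine when \eqref{TKM} admits such bounds for arbitrary nonexpansive maps. We work with a class of parameters containing all those of \cite{DP} for which $(\beta_n)$ is nondecreasing. For $r\geq3$, the $r$-variation is uniformly bounded if and only if an explicit number $K_r$, computed from the parameters, is finite. Under a convexity condition the same holds for $r\geq2$. A second number $K_*$ decides whether a uniform fluctuation bound exists, and when it exists it is polynomial (Theorem~\ref{t:main}). The exponent $3$ cannot be lowered: for a monotone schedule with $1-\beta_n$ of order $1/n$, nonlinear maps produce order $\varepsilon^{-3}$ fluctuations, while affine maps produce $O(\varepsilon^{-2})$ (Theorem~\ref{t:cubic} and Remark~\ref{r:affine}). For the remaining parameters of \cite{DP} we do not give a characterization. For all of them, however, the same method yields a rate of metastability with $O(\varepsilon^{-2})$ iterations (Theorem~\ref{t:meta}).

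The main new tool is an estimate of the distance from the iteration to the Tikhonov curve whose error terms are square summable (Lemmas~\ref{l:track} and~\ref{l:sum}). We combine it with the separation of long and short increments, which is standard in ergodic theory \cite{JOR,AR}.

\section{Preliminaries}

Throughout, $H$ is a real Hilbert space, $T:H\to H$ is nonexpansive, $p\in\Fix T$, the sequence $x=(x_n)$ is generated by \eqref{TKM}, and $N>0$ satisfies $N\geq\max\{\norm{x_0-p},\norm p\}$. We call $(H,T,p,x_0,N)$ the \emph{data}, and $(\beta_n),(\lambda_n)\subset(0,1]$ the \emph{parameters}. A function $f:\N\to\N$ is \emph{monotone} if it is nondecreasing, and $f^{(q)}$ is its $q$-th iterate. A \emph{rate of metastability} for $x$ is a functional $\Phi$ such that, for all $k\in\N$ and monotone $f$,
\[
\exists n\leq\Phi(k,f)\ \forall i,j\in[n,f(n)]\ \Big(\norm{x_i-x_j}\leq\frac1{k+1}\Big).
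\]
This is the result that we improve.

\begin{theorem}[\cite{DP}]\label{t:DP}
Let $N\in\N\setminus\{0\}$ and suppose that
\[
\beta_n\to1,\quad \sum(1-\beta_n)=\infty,\quad \sum|\beta_{n+1}-\beta_n|<\infty,\quad \lambda_n\geq\frac1\ell,\quad \sum|\lambda_{n+1}-\lambda_n|<\infty.
\]
Then $x$ has an explicit rate of metastability, depending only on $N$, $\ell$, moduli for these conditions and positive lower bounds for the $\beta_n$.
\end{theorem}

That rate involves $147456\,N^4(k+1)^4$ iterations of a function built from $f$.

\begin{definition}
For $r\geq1$, the \emph{$r$-variation} of $x$ is
\[
V_r(x):=\sup_{n_0<\dots<n_q}\Big(\sum_{i<q}\norm{x_{n_{i+1}}-x_{n_i}}^r\Big)^{1/r}.
\]
The number of \emph{$\varepsilon$-fluctuations} $J_\varepsilon(x)$ is the supremum of those $q$ for which there are $s_1<t_1\leq\dots\leq s_q<t_q$ with $\norm{x_{t_i}-x_{s_i}}>\varepsilon$ for every $i$. For fixed parameters, $V_r^*$ and $J^*_\varepsilon$ are the suprema of $V_r(x)/N$ and of $J_{\varepsilon N}(x)$ over all data.
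\end{definition}

\begin{remark}\label{r:hierarchy}
Clearly $J_\varepsilon(x)\leq(V_r(x)/\varepsilon)^r$. If $J_{1/(k+1)}(x)\leq q$, then one of the intervals $[f^{(i)}(0),f^{(i+1)}(0)]$, $0\leq i\leq q$, contains no such fluctuation. Hence one may take $\Phi(k,f)=f^{(q)}(0)$.
\end{remark}

\begin{notation}
For $m\leq n$ in $\N$ we write
\[
\tau_n:=\beta_{n+1}\lambda_n,\qquad \mu_n:=\frac{1-\beta_{n+1}}{\tau_n},\qquad \mu_{-1}:=1+\mu_0,\qquad P(m,n):=\prod_{i=m+1}^n\beta_i .
\]
We also put $F_a(y):=(1+a)y-T(y)$ and
\[
S_n(y):=\beta_{n+1}\big((1-\lambda_n)y+\lambda_nT(y)\big)=y-\tau_nF_{\mu_n}(y).
\]
\end{notation}

The ball $B_N:=\{y:\norm{y-p}\leq N\}$ contains $0$ and $x_0$ and is invariant under $T$. So it contains every $x_n$ and is invariant under every $S_n$. Its points have norm at most $2N$. An \emph{orbit} is a sequence $(w_n)_{n\geq m}\subset B_N$ with $w_{n+1}=S_n(w_n)$. As observed in \cite{CKL}, $y_n:=\beta_nx_n$ satisfies this recursion. Since $S_n$ is $\beta_{n+1}$-Lipschitz, any orbits $w,w'$ satisfy
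\begin{equation}\label{e:contr}
\norm{w_n-w'_n}\leq P(m,n)\norm{w_m-w'_m},\qquad
\norm{F_{\mu_n}(w_{n+1})}\leq\beta_{n+1}\norm{F_{\mu_n}(w_n)}.
\end{equation}

For $a>0$, let $z(a)\in B_N$ be the fixed point of the contraction $T/(1+a)$, so that $F_a(z(a))=0$. This is the Tikhonov curve, studied by Browder \cite{Bro} and Halpern \cite{Hal}. If $\mu_n>0$, then $z_n:=z(\mu_n)$ is the fixed point of $S_n$. For $0<b\leq a$ put
\[
E(a):=(1+a)\norm{z(a)}^2,\qquad \Delta(a,b):=\Big(1-\frac ba\Big)\big(E(b)-E(a)\big).
\]
The next lemma is a variant of Halpern's argument \cite{Hal}, which Kohlenbach \cite{Koh} used to obtain a rate of metastability for the curve.

\begin{lemma}\label{l:curve}
The functions $E$ and $\norm{z(\cdot)}^2$ are continuous and nonincreasing, with values in $[0,N^2]$. For $0<b\leq a$:
\begin{enumerate}[$(i)$]
\item the squared diameter of $z([b,a])$ is at most $\Delta(a,b)$, and at most $\norm{z(b)}^2-\norm{z(a)}^2$;
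\item $\norm{z(a)-z(b)}^2-\norm{T(z(a))-T(z(b))}^2\leq a\Delta(a,b)$.
\end{enumerate}
Moreover, for all $a,c>0$ and $y\in H$,
\begin{equation}\label{e:mono}
(a+c)\norm{y-z(c)}^2+(a-c)\big(\norm y^2-\norm{z(c)}^2\big)\leq2\langle F_a(y),y-z(c)\rangle .
\end{equation}
\end{lemma}

\begin{proof}
From $T(z(a))=(1+a)z(a)$ we get
\[
\norm{T(z(a))-T(z(b))}^2=(1+a)(1+b)\norm{z(a)-z(b)}^2-a\Delta(a,b).
\]
This gives $(ii)$ and, as $T$ is nonexpansive, $\norm{z(a)-z(b)}^2\leq\Delta(a,b)$. Hence $E$ is nonincreasing, and $\Delta$ grows with the interval $[b,a]$. The same computation with $b=0$ and $p$ in place of $z(b)$ shows that $E\leq\norm p^2$. Continuity and the first bound in $(i)$ follow. Inequality \eqref{e:mono} is the monotonicity of $\Id-T$ at the points $y$ and $z(c)$. For $y=z(a)$ and $a>c$ it gives $\norm{z(a)-z(c)}^2\leq\norm{z(c)}^2-\norm{z(a)}^2$, which proves the rest.
\end{proof}

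We will also use the Kirszbraun-Valentine theorem \cite{Val}: a nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$.

\section{Quantitative results}

Given $M\geq1$, we consider the following conditions on the parameters:
\begin{enumerate}[($C_1$)]
\item $\sum(1-\beta_n)=\infty$ and $\mu_n\to0$;
\item $\frac1{\beta_0}+\sum_{n\geq0}\big|\frac1{\beta_{n+1}}-\frac1{\beta_n}\big|\leq M$;
\item $\sum_{i\geq n}|\mu_{i+1}-\mu_i|\leq M\mu_n$ for all $n\in\N$;
\item the numbers $g_n:=(\mu_{n-1}-\mu_n)/\tau_n$, $n\geq1$, are nonincreasing and $0\leq g_n\leq M\mu_n^2$.
\end{enumerate}
Condition $(C_3)$ is Leindler's \emph{rest bounded variation} \cite{Lei}, and $(C_4)$ is an optional convexity condition. Under $(C_1)$--$(C_3)$ we have $\beta_n\geq1/M$, $\beta_n\to1$, and $0<\mu_i\leq M\mu_n$ for $i\geq n\geq 0$.

Suppose that the parameters are as in Theorem~\ref{t:DP}, with $\sum|\lambda_{n+1}-\lambda_n|\leq\Lambda$, and that $(\beta_n)$ is nondecreasing. Then $(C_1)$--$(C_3)$ hold with $M=\max\{2/\beta_0,\ell+\ell^2\Lambda\}$. Indeed, $\mu_n$ is the product of the nonincreasing null sequence $1/\beta_{n+1}-1\leq\mu_n$ and the sequence $1/\lambda_n\leq\ell$, whose total variation is at most $\ell^2\Lambda$. Our conditions also allow $\lambda_n\to0$.

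The two numbers which govern the iteration are
\[
K_r:=\sup_{m\in\N}\ \mu_{m-1}\sum_{n\geq m}\tau_nP(m,n)^r,\qquad
K_*:=\sup_{m\in\N}\ \mu_{m-1}\sum_{n\geq m,\ P(m,n)\geq1/2}\tau_n .
\]

\begin{example}\label{ex}
\begin{enumerate}[$(a)$]
\item Let $\lambda_n=\beta_n=1-\frac1{n+2}$, the example of \cite{DP}. Then $\mu_n=\frac1{n+1}$, $g_n=\frac{n+3}{n(n+1)^2}$ and $P(m,n)=\frac{m+2}{n+2}$. So $(C_1)$--$(C_4)$ hold with $M=4$, and $K_2\leq8$.
\item Let $\lambda_n=\lambda$ and $\beta_n=1-\frac c{n+n_0}$ with $0<c<n_0$. Then $g_n=(\beta_{n+1}-\beta_n)/(\lambda^2\beta_n\beta_{n+1}^2)$, and $(C_1)$--$(C_4)$ hold for some $M$. Since $P(m,n)$ is comparable to $\big(\frac{m+n_0}{n+n_0}\big)^c$, we have $K_r<\infty$ exactly when $r>1/c$.
\item Let $\lambda_n=\lambda$ and $\beta_n=1-\frac1{(n+3)\ln(n+3)}$. The hypotheses of Theorem~\ref{t:DP} and $(C_1)$--$(C_3)$ hold. For large $m$ we have $P(m,n)\geq\frac12$ whenever $m\leq n\leq m^{5/4}$, so $K_*=\infty$.
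\end{enumerate}
\end{example}

In the first lemma we compare an orbit with a point that moves along a chord of the Tikhonov curve. The length of the curve therefore plays no role. The averaging of two points of the graph of $T$ is related to the transportation formula of \cite{BSS}.

\begin{lemma}\label{l:track}
Let $m\leq n$ and $0<b\leq a$ be such that $\mu_m,\dots,\mu_n\in[b,a]$ and $\sum_{i=m}^{n-1}|\mu_{i+1}-\mu_i|\leq a-b$. Then every orbit satisfies
\[
\norm{w_n-z_n}\leq P(m,n)^{1/2}\norm{w_m-z_m}+5\sqrt{\Delta(a,b)}.
\]
\end{lemma}

\begin{proof}
If $a=b$, this follows from \eqref{e:contr}. Otherwise write $\Delta=\Delta(a,b)$ and $\mu_i=\theta_ia+(1-\theta_i)b$, and put
\[
u_i:=\theta_iz(a)+(1-\theta_i)z(b),\qquad U_i:=\theta_iT(z(a))+(1-\theta_i)T(z(b)).
\]
Average the inequalities $\norm{T(w_i)-T(z(c))}^2\leq\norm{w_i-z(c)}^2$, $c\in\{a,b\}$, with these weights. By Lemma~\ref{l:curve}$(ii)$ and $\theta_ia\leq\mu_i$,
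\[
\norm{T(w_i)-U_i}^2\leq\norm{w_i-u_i}^2+\theta_i(1-\theta_i)a\Delta\leq\norm{w_i-u_i}^2+\mu_i\Delta .
\]
Also $U_i-(1+\mu_i)u_i=\theta_i(1-\theta_i)(a-b)(z(a)-z(b))$, and this vector has the form $\mu_i\xi_i$ with $\norm{\xi_i}^2\leq\Delta$. Since $\tau_i\mu_i=1-\beta_{i+1}$,
\[
w_{i+1}-u_i=\beta_{i+1}(1-\lambda_i)(w_i-u_i)+\tau_i(T(w_i)-U_i)+(1-\beta_{i+1})\xi_i .
\]
This is a convex combination, so
\[
\norm{w_{i+1}-u_i}^2\leq\beta_{i+1}\norm{w_i-u_i}^2+2(1-\beta_{i+1})\Delta .
\]
For $\beta\in(0,1]$, the map $t\mapsto(\beta t^2+2(1-\beta)\Delta)^{1/2}$ is increasing and $1$-Lipschitz on $[0,\infty)$. By induction,
\[
\norm{w_n-u_n}\leq\big(P(m,n)\norm{w_m-u_m}^2+2(1-P(m,n))\Delta\big)^{1/2}+\sum_{i=m}^{n-1}\norm{u_{i+1}-u_i}.
\]
The last sum is at most $\sqrt\Delta$, because $\sum|\theta_{i+1}-\theta_i|\leq1$. Finally, $\norm{u_i-z_i}\leq\sqrt\Delta$ by Lemma~\ref{l:curve}$(i)$, and $3+\sqrt2\leq5$.
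\end{proof}

From here to the end of the proof of Theorem~\ref{t:main} we assume $(C_1)$--$(C_3)$. For $s<t$ let
\[
b(s,t):=\min_{s\leq i\leq t}\mu_i,\quad a(s,t):=b(s,t)+\sum_{i=s}^{t-1}|\mu_{i+1}-\mu_i|,\quad \delta(s,t):=\sqrt{\Delta(a(s,t),b(s,t))}.
\]
By Lemma~\ref{l:curve}$(i)$, the set $\{z_s,\dots,z_t\}$ has diameter at most $\delta(s,t)$.

\begin{lemma}\label{l:sum}
For all $n_0<n_1<\cdots$ we have $\sum_j\delta(n_j,n_{j+1})^2\leq2MN^2$.
\end{lemma}

\begin{proof}
Write $a_j=a(n_j,n_{j+1})$ and $b_j=b(n_j,n_{j+1})$. Let $\nu$ be the Stieltjes measure of $-E$ on $(0,\infty)$; its mass is at most $N^2$. The sum equals
\[
\int\sum_{j\,:\,b_j\leq c\leq a_j}\frac{a_j-b_j}{a_j}\,d\nu(c).
\]
Fix $c$. The first index $j$ in the inner sum contributes at most $1$, and there is $n\leq n_{j+1}$ with $\mu_n\leq c$. The later indices contribute at most $c^{-1}\sum_{i\geq n}|\mu_{i+1}-\mu_i|\leq M$, by $(C_3)$.
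\end{proof}

We now divide $\N$ into blocks. Put $m_0:=0$, let $m_{j+1}$ be the least $n>m_j$ with $P(m_j,n)<\frac12$, and write
\[
I_j:=[m_j,m_{j+1}),\qquad \sigma_j:=\mu_{m_j-1},\qquad\delta_j:=\delta(m_j,m_{j+1}).
\]
Since $\beta_n\geq 1/M$ and $\sum_{n\in I_j}(1-\beta_{n+1})P(m_j,n)=1-P(m_j,m_{j+1})$, we have
\begin{equation}\label{e:block}
P(m_j,m_{j+1})\geq\frac1{2M},\qquad\frac12\leq\sum_{n\in I_j}(1-\beta_{n+1})\leq2 .
\end{equation}
Let $w^0:=(y_n)$ and, for $i\geq1$, let $w^i$ be the orbit which starts at time $m_i$ from $z_{m_i}$. Define
\[
d_0:=2N+8\delta_0,\qquad d_{j+1}:=d_j/\sqrt2+8\delta_{j+1}.
\]

\begin{lemma}\label{l:square}
We have $\big(\sum_jd_j^2\big)^{1/2}\leq46\sqrt MN$. If $i\leq j$ and $n,l\in[m_j,m_{j+1}]$, then $\norm{w^i_n-z_l}\leq d_j$.
\end{lemma}

\begin{proof}
By Young's convolution inequality and Lemma~\ref{l:sum}, the $\ell^2$ norm of $(d_j)$ is at most $(1-2^{-1/2})^{-1}(2+8\sqrt{2M})N\leq46\sqrt MN$.

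The inequality $\|w^i_{m_j}-z_{m_j}\|\leq d_j-8\delta_j$ is clear for $j=i$. If it holds for $j$, then Lemma~\ref{l:track} gives $\norm{w^i_n-z_n}\leq d_j-3\delta_j$ on $[m_j,m_{j+1}]$, which implies the claim for $j$. At $n=m_{j+1}$ the same lemma gives the bound $(d_j-8\delta_j)/\sqrt2+5\delta_j\leq d_j/\sqrt2$, which is the inequality for $j+1$.
\end{proof}

Next we estimate the speed of these orbits. Put $v^i_n:=\norm{F_{\mu_n}(w^i_n)}$, so that $\norm{w^i_{n+1}-w^i_n}=\tau_nv^i_n$. We say that a nonnegative sequence $(\omega_j)$ is a \emph{speed bound} if
\[
v^i_n\leq\sum_{l=i}^j\omega_l\sigma_lP(m_l,n)\qquad\text{whenever }i\leq j\text{ and }n\in I_j .
\]
Part $(i)$ below rests on the usual recursion for the residual (see e.g.\ \cite{Chen}). Part $(ii)$ starts from an energy inequality of the kind used for Halpern's iteration in \cite{Dia}.

\begin{lemma}\label{l:speed}
\begin{enumerate}[$(i)$]
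\item The constant sequence $\omega_j=6MN$ is a speed bound.
\item Under $(C_4)$ there is a speed bound with $\sum_j\omega_j^2\leq CN^2$, where $C$ depends only on $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i\leq j$, drop the superscript $i$, and write $m=m_j$ and $\sigma=\sigma_j$. Let $A:=\beta_mv_{m-1}$ if $i<j$, and $A:=0$ if $i=j$. By induction on $j$, it suffices to prove
\begin{equation}\label{e:speed}
v:=\max_{n\in I_j}\frac{v_n}{P(m,n)}\leq A+\omega_j\sigma .
\end{equation}

$(i)$ By \eqref{e:contr}, $v_n\leq\beta_nv_{n-1}+2N|\mu_n-\mu_{n-1}|$ for $n>m_i$. The initial value $v_{m_i}$ is $0$ if $i\geq1$, and is at most $2N\sigma_0$ if $i=0$. As $P(m,n)\geq\frac12$ on $I_j$, condition $(C_3)$ gives $v\leq A+2N\sigma+4MN\sigma$.

$(ii)$ Take $\omega_0=6MN$, and let $j\geq1$ and $Q:=e^{2M}$. By $(C_4)$ we have $1\leq\mu_{n-1}/\mu_n\leq1+M(1-\beta_{n+1})$ for $n\geq 1$. So \eqref{e:block} gives $\mu_n\in[\sigma/Q,\sigma]$ for $n\in I_j$.

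We have $F_{\mu_{n-1}}(w_n)=F_{\mu_n}(w_n)+g_n\tau_nw_n$ and $2\tau_n\langle F_{\mu_n}(w_n),w_n\rangle\geq\norm{w_n}^2-\norm{w_{n+1}}^2$. With \eqref{e:contr}, this yields
\[
v_n^2\leq\beta_n^2v_{n-1}^2+g_n\big(\norm{w_{n+1}}^2-\norm{w_n}^2\big)\qquad(n>m_i).
\]
If $i=j$, this also holds for $n=m$ with $v_{m-1}:=0$, since then $v_m=0$ and $w_{m+1}=w_m$. Divide by $P(m,n)^2$ and sum by parts. On $I_j$ the weights $g_n/P(m,n)^2$ are at most $4g_m$ and have total variation at most $7g_m$. Therefore
\begin{equation}\label{e:abel}
v^2\leq A^2+11g_m\,\Omega,\qquad\text{where }\Omega:=\max_{m\leq n,n'\leq m_{j+1}}\big(\norm{w_n}^2-\norm{w_{n'}}^2\big).
\end{equation}

To bound $\Omega$, put $c_-:=\sigma/(2Q)$, $c_+:=2\sigma$ and $\varepsilon_j:=(\norm{z(c_-)}^2-\norm{z(c_+)}^2)^{1/2}$. Let $m\leq n\leq m_{j+1}$ and $l:=\min\{n,m_{j+1}-1\}$. Then $\norm{F_{\mu_l}(w_n)}\leq v$ by \eqref{e:contr}, and $\norm{w_n-z(c_\pm)}\leq d_j+\varepsilon_j$ by Lemmas~\ref{l:curve} and~\ref{l:square}. Both $\mu_l-c_-$ and $c_+-\mu_l$ are at least $\sigma/(2Q)$. So \eqref{e:mono}, with $a=\mu_l$ and $c=c_\pm$, gives
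\[
\norm{z(c_+)}^2-\frac{4Qv(d_j+\varepsilon_j)}\sigma\leq\norm{w_n}^2\leq\norm{z(c_-)}^2+\frac{4Qv(d_j+\varepsilon_j)}\sigma .
\]
With $\gamma_j:=g_m/\sigma^2\leq M$, inequality \eqref{e:abel} becomes $v^2\leq A^2+11\gamma_j\sigma^2\varepsilon_j^2+88Q\gamma_j\sigma(d_j+\varepsilon_j)v$. Hence \eqref{e:speed} holds with
\[
\omega_j:=\sqrt{11\gamma_j}\,\varepsilon_j+88Q\gamma_j(d_j+\varepsilon_j).
\]

By Lemma~\ref{l:square}, it remains to bound $\sum_{j\geq1}\gamma_j\varepsilon_j^2$. For $j\geq2$, the monotonicity of $(g_n)$ and \eqref{e:block} give
\[
\sigma_{j-1}-\sigma_j=\sum_{n\in I_{j-1}}g_n\tau_n\geq\frac{g_{m_j}}{2\sigma_{j-1}},\qquad\text{so}\qquad\gamma_j\leq2Q\,\frac{\sigma_{j-1}-\sigma_j}{\sigma_j}.
\]
Fix $c>0$. The indices $j\geq1$ with $c\in[\sigma_j/(2Q),2\sigma_j]$ are those with $\sigma_j\in[c/2,2Qc]$, and they are consecutive. The first has $\gamma_j\leq M$. For the others $\gamma_j\leq4Q(\sigma_{j-1}-\sigma_j)/c$, and these terms add up to at most $8Q^2$. Integration against the Stieltjes measure of $-\norm{z(c)}^2$ gives $\sum_{j\geq1}\gamma_j\varepsilon_j^2\leq(M+8Q^2)N^2$.
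\end{proof}

Given $n_0<\dots<n_q$, we call a pair $(s,t)=(n_i,n_{i+1})$ \emph{short} if $s$ and $t$ lie in the same block, and \emph{long} otherwise.

\begin{lemma}\label{l:short}
If $(\omega_j)$ is a speed bound, $r\geq2$ and $K_r<\infty$, then
\[
\sum_{(s,t)\text{ short}}\norm{y_t-y_s}^r\leq2(16M)^{r-1}K_r\sum_l\omega_ld_l^{\,r-1}.
\]
\end{lemma}

\begin{proof}
Let $s<t$ lie in $I_j$ and put $\eta:=\norm{y_t-y_s}$. Choose the largest $i\leq j$ with $\norm{y_s-w^i_s}\leq\eta/4$; the value $i=0$ always qualifies. By \eqref{e:contr} also $\norm{y_t-w^i_t}\leq\eta/4$. Hence
\begin{equation}\label{e:jump}
\frac\eta2\leq\norm{w^i_t-w^i_s}\leq\sum_{n=s}^{t-1}\tau_n\sum_{l=i}^j\omega_l\sigma_lP(m_l,n).
\end{equation}
We claim that $\eta\leq16MP(m_l,n)d_l$ for all $n$ and $l$ in this sum. If $l=j$, then $\eta\leq2d_j$ and $P(m_j,n)\geq\frac12$. If $i\leq l<j$, then the choice of $i$, Lemma~\ref{l:square}, \eqref{e:contr} and \eqref{e:block} give
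\[
\frac\eta4<\norm{y_s-w^{l+1}_s}\leq P(m_{l+1},s)d_l\leq4MP(m_l,n)d_l .
\]
Multiplying \eqref{e:jump} by $2\eta^{r-1}$ and using the claim in each term, we obtain
\[
\eta^r\leq2(16M)^{r-1}\sum_{n=s}^{t-1}\ \sum_{l\,:\,m_l\leq n}\omega_ld_l^{\,r-1}\,\sigma_l\tau_nP(m_l,n)^r .
\]
The intervals $[s,t)$ are disjoint and $\sigma_l\sum_{n\geq m_l}\tau_nP(m_l,n)^r\leq K_r$, so the result follows by summation.
\end{proof}

We turn to the lower bounds. For $r\geq0$ write
\[
G_r(m,m'):=\mu_{m-1}\sum_{m\leq n<m'}\tau_nP(m,n)^r .
\]

\begin{lemma}\label{l:shift}
Let $1\leq m<m'$ satisfy $\mu_{m-1}\leq1$ and $\mu_{m-1}^2\sum_{n=m}^{m'-1}\lambda_n\leq8P(m,m')$. There are data with $N=1$ and indices $m=n_0<\dots<n_q\leq m'$ such that, with $P_i:=P(m,n_i)$,
\[
G_r(m,m')\leq45M\sum_{i=0}^qP_i^r\quad(r\geq0),\qquad\norm{y_{n_{i+1}}-y_{n_i}}\geq\frac{3P_{i+1}-P_i}8\quad(i<q).
\]
\end{lemma}

\begin{proof}
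Let $W:=\lceil8M/\mu_{m-1}\rceil\leq9M/\mu_{m-1}$ and $\Lambda_n:=\sum_{l=m}^{n-1}\lambda_l$. By $(C_1)$, $\Lambda_n\to\infty$. Let $n_{i+1}$ be the least $n$ with $\Lambda_n\geq\Lambda_{n_i}+4W$, and let $q$ be maximal with $n_q\leq m'$. Since $\Lambda_{n_{i+1}}-\Lambda_{n_i}\leq5W$, the first inequality holds.

Let $U$ be the right shift on $H=\ell^2(\mathbb Z)$, and take $p:=W^{-1/2}\mathbf 1_{[0,W)}$, $T(y):=p+U(y-p)$ and $x_0:=0$. Then $\varphi_n:=p-y_n$ satisfies $\varphi_0=p$ and
\[
\varphi_{n+1}=(1-\beta_{n+1})p+\beta_{n+1}\big((1-\lambda_n)\varphi_n+\lambda_nU\varphi_n\big).
\]
Thus $\varphi_n=\mathbb E\,U^{X_n}p$ for the following random sequence. Let $X_0=0$. At step $n$, with probability $1-\beta_{n+1}$ there is a reset and $X_{n+1}=0$. Otherwise $X_{n+1}=X_n+Y_n$, where $Y_n\in\{0,1\}$ has mean $\lambda_n$. All resets and all $Y_n$ are independent.

From $\mathbb EX_{n+1}=\beta_{n+1}\mathbb EX_n+(1-\beta_{n+1})/\mu_n$ we get $\mathbb EX_m\leq\max_{0\leq n<m}1/\mu_n\leq M/\mu_{m-1}$. So $\Pr(X_m\geq W)\leq\frac18$. For $m\leq n\leq m'$ let $Z_n:=\sum_{l=m}^{n-1}Y_l$. By Chebyshev's inequality and the hypothesis,
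\[
\Pr(|Z_n-\Lambda_n|\geq W)\leq\Lambda_n/W^2\leq P(m,n)/8 .
\]
With probability $P(m,n)$ there is no reset in the steps $m,\dots,n-1$, and then $X_n=X_m+Z_n$. Otherwise $X_n\leq Z_n$. By independence,
\[
\Pr(\Lambda_n-W<X_n<\Lambda_n+2W)\geq\tfrac34P(m,n),\qquad\Pr(X_n\geq\Lambda_n+2W)\leq\tfrac14P(m,n).
\]
Let $(s,t)=(n_i,n_{i+1})$ with $i<q$, and let $I$ be the set of integers in $(\Lambda_t-W,\Lambda_t+3W)$. By these two estimates, the coordinates of $\varphi_t$ in $I$ add up to at least $\frac34P_{i+1}\sqrt W$, and those of $\varphi_s$ to at most $\frac14P_i\sqrt W$. As $|I|\leq4W$, the Cauchy-Schwarz inequality finishes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{t:main}
Assume that the parameters satisfy $(C_1)$--$(C_3)$.
\begin{enumerate}[$(i)$]
\item For $r\geq3$ and all data,
\[
V_r(x)\leq10^3M^3(1+K_r)^{1/r}N .
\]
If $(C_4)$ holds as well, the same is true for all $r\geq2$, with $10^3M^3$ replaced by another constant depending only on $M$.
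\item If $K_r=\infty$, or if $r<2$, then $V^*_r=\infty$.
\item If $K_*<\infty$, then for $r:=\max\{3,\log_{3/2}(8K_*)\}$ and all $\varepsilon>0$ we have $J^*_\varepsilon\leq(1+2K_*)(10^3M^3/\varepsilon)^r$. If $K_*=\infty$, then $J^*_{1/32}=\infty$.
\end{enumerate}
In particular, for $r\geq3$ we have $V_r^*<\infty$ if and only if $K_r<\infty$. Under $(C_4)$, $V^*_r<\infty$ if and only if $r\geq2$ and $K_r<\infty$.
\end{theorem}

\begin{proof}
$(i)$ We may assume $K_r<\infty$. Fix $n_0<\dots<n_q$. For a long pair with $s\in I_j$ and $t\in I_{j'}$ we have $\norm{y_t-y_s}\leq d_j+d_{j'}+\delta(s,t)$. Each block occurs at most once as $I_j$ and at most once as $I_{j'}$. By Lemmas~\ref{l:sum} and~\ref{l:square}, the $\ell^2$ norm of the long increments, and hence their $\ell^r$ norm, is at most $94\sqrt MN$.

If $r\geq3$, then $\sum_ld_l^{\,r-1}\leq(46\sqrt MN)^{r-1}$. By Lemmas~\ref{l:speed}$(i)$ and~\ref{l:short}, the $\ell^r$ norm of the short increments is at most $736M^{3/2}NK_r^{1/r}$. If $r\geq2$ and $(C_4)$ holds, we use instead Lemma~\ref{l:speed}$(ii)$ and
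\[
\sum_l\omega_ld_l^{\,r-1}\leq\Big(\sum_l\omega_l^2\Big)^{1/2}\Big(\sum_ld_l^2\Big)^{(r-1)/2}.
\]
This bounds $V_r(y)$. Since $x_n=y_n/\beta_n$, condition $(C_2)$ gives $V_r(x)\leq MV_r(y)+2MN$, and $(i)$ follows.

\smallskip
For $(ii)$ and $(iii)$ we use the following observation. Suppose that for every $m\geq\overline m$ there is $\widehat m>m$ with
\begin{equation}\label{e:return}
G_r(m,\widehat m)\leq\Theta\qquad\text{and}\qquad2\mu_{m-1}P(m,\widehat m)^r\leq\mu_{\widehat m-1}.
\end{equation}
Then $G_r(m,\infty)\leq2\Theta$ for all $m\geq\overline m$. Indeed, if the sum is cut at the successive iterates of $m\mapsto\widehat m$, its pieces are at most $\Theta,\Theta/2,\Theta/4,\dots$

\smallskip
$(ii)$ Assume $V^*_r<\infty$. By $(C_2)$, $V_r(y)\leq V^*_r+2M$ whenever $N=1$. In Lemma~\ref{l:shift}, the increment is at least $P_i/16$ if $P_{i+1}\geq P_i/2$. The other indices $i<q$ contribute at most $2$ to $\sum P_i^r$. So, under the hypotheses of that lemma,
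\begin{equation}\label{e:Gamma}
G_r(m,m')\leq\Gamma:=45M\big(3+16^r(V^*_r+2M)^r\big).
\end{equation}
We show that \eqref{e:return} can be satisfied with $\Theta=\Gamma+1$ for all large $m$. Let $m\geq1$ be such that $\mu_{m-1}\leq1$ and $\beta_n\geq\frac12$ for $n\geq m$, and suppose that there is no suitable $\widehat m$. If $G_r(m,n)\leq\Gamma+1$, then $\mu_l<2\mu_{m-1}P(m,l)^r$ for $m\leq l<n$, and hence
\[
\sum_{l=m}^{n-1}(1-\beta_{l+1})\leq2G_r(m,n).
\]
By $(C_1)$ there is therefore a least $m'$ with $G_r(m,m')>\Gamma$. Each term of $G_r$ is at most $1$, so $G_r(m,m')\leq\Gamma+1$. Using $\beta\geq e^{-2(1-\beta)}$ on $[\frac12,1]$, we find
\[
P(m,m')\geq\eta:=e^{-4(\Gamma+1)},\qquad\mu_{m-1}\sum_{n=m}^{m'-1}\lambda_n\leq2(\Gamma+1)\eta^{-r}.
\]
These bounds do not depend on $m$, and $\mu_{m-1}\to0$. So for large $m$ the hypotheses of Lemma~\ref{l:shift} hold, contradicting \eqref{e:Gamma}. Thus $G_r(m,\infty)\leq2\Gamma+2$ for all large $m$. Then $G_r(m,\infty)$ is finite for the finitely many other $m$ too, and $K_r<\infty$.

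Now let $r<2$. On $\mathbb R$, take $T(y)=y+\theta(1-y)$ with $\theta\in(0,1]$, and $x_0=0$. Here $z(a)=\theta/(\theta+a)$, so $|y_{n+1}-z_{n+1}|\leq\beta_{n+1}|y_n-z_n|+|\mu_{n+1}-\mu_n|/\theta$. By $(C_1)$ and $(C_3)$, $x_n\to1$. On the other hand, for fixed $n$ we have $x_n\to0$ as $\theta\to0$. So we can choose successively $n_0=0,\theta_1,n_1,\dots,\theta_d,n_d$, with $(n_i)$ increasing, such that the sequence for $\theta_i$ is at most $\frac14$ at time $n_{i-1}$ and at least $\frac34$ at time $n_i$. The product map on $\mathbb R^d$ has $N=\sqrt d$ and $V_r(x)\geq d^{1/r}/2$. Hence $V_r^*=\infty$.

\smallskip
$(iii)$ Let $K_*<\infty$ and $m\in\N$, and let $m'$ be least with $P(m,m')<\frac12$. The sum $\sum_{n=m}^{m'-1}(1-\beta_{n+1})$ exceeds $\frac12$, and the indices with $\mu_n<\mu_{m-1}/(4K_*)$ contribute at most $\frac14$ to it. Let $\widehat m-1$ be the last of the other indices. Then $P(\widehat m,m')\geq\frac34$, so $P(m,\widehat m)\leq\frac23$. Also $\mu_{m-1}\leq4K_*\mu_{\widehat m-1}$. As $(3/2)^r\geq8K_*$, \eqref{e:return} holds with $\Theta=K_*$. Hence $K_r\leq2K_*$, and we apply $(i)$ and Remark~\ref{r:hierarchy}.

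Let $K_*=\infty$ and $\Gamma>0$. Each term of the supremum defining $K_*$ is finite. So for arbitrarily large $m$ there is $m'$ with $\Gamma<G_0(m,m')\leq\Gamma+1$ and $P(m,m')\geq\frac12$. For such $m$ large enough, Lemma~\ref{l:shift} applies, and $\norm{x_n-y_n}\leq2(1-\beta_n)<\frac1{64}$ for $n\geq m$. We obtain $q\geq\Gamma/(45M)-1$ increments of $y$ of size at least $\frac1{16}$, so $J_{1/32}(x)\geq q$. Since $\Gamma$ is arbitrary, $J^*_{1/32}=\infty$.
\end{proof}

\begin{remark}
By Remark~\ref{r:hierarchy}, if $r\geq 3$ and $K_r<\infty$, then $x$ has the rate of metastability
\[
\Phi(k,f)=f^{(q)}(0),\qquad q=\big\lfloor(1+K_r)(10^3M^3N(k+1))^r\big\rfloor .
\]
Here $f$ itself is iterated and no modulus appears. In Example~\ref{ex}$(a)$ one can take $q=O(N^2(k+1)^2)$. In Example~\ref{ex}$(b)$, $V^*_r<\infty$ exactly when $r\geq2$ and $r>1/c$. Example~\ref{ex}$(c)$ shows that the hypotheses of Theorem~\ref{t:DP} alone give no uniform fluctuation bound.
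\end{remark}

The next result shows that, without $(C_4)$, the restriction $r\geq3$ is necessary.

\begin{theorem}\label{t:cubic}
Let $\lambda_n=1$, and let $\beta_n=1-16^{-k}$ for $t_k\leq n<t_{k+1}$, where $t_1=0$ and $t_{k+1}=t_k+10\cdot16^k$. Then $(C_1)$--$(C_3)$ hold and $K_r<\infty$ for all $r\geq1$. There are constants $c,C>0$ such that, for all small $\varepsilon$,
\[
c\,\varepsilon^{-3}\leq J^*_\varepsilon\leq C\varepsilon^{-3}.
\]
Moreover, $V^*_r<\infty$ if and only if $r\geq3$.
\end{theorem}

\begin{proof}
The conditions hold with $M=2$. For $t_k\leq m<t_{k+1}$ we have
\[
\sum_{n\geq m}P(m,n)\leq16^k+\sum_{l>k}16^le^{-10(l-k-1)}\leq18\cdot16^k,
\]
and $\mu_{m-1}\leq2\cdot16^{-k}$ if $m\geq1$. So $K_1<\infty$, and the upper bounds follow from Theorem~\ref{t:main}. It remains to construct, for each integer $q\geq4000$, data with $N=3$ and
\begin{equation}\label{e:goal}
J_{1/(2q)}(x)\geq(q^2-1)\lfloor q/4000\rfloor .
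\end{equation}

\emph{The map.} Put $\delta:=1/q$, $\eta:=1/100$, $s_k:=16^{-q-k}$ and $\rho_k:=1-5\eta qs_k\in(0,1)$. Let $H$ be an orthogonal sum $\mathbb R\ee\oplus H_1\oplus\dots\oplus H_{q^2}$, where $\norm\ee=1$ and $H_k$ contains vectors $\psi_{k,i}$, $i\in\N$, with
\[
\langle\psi_{k,i},\psi_{k,j}\rangle=\rho_k^{\max\{i,j\}}+\rho_k^{|i-j|}.
\]
For instance, in $L^2[0,1]\oplus\ell^2$ take the indicator of $[0,\rho_k^i]$ paired with the $i$-th right shift of $(1-\rho_k^2)^{1/2}(1,\rho_k,\rho_k^2,\dots)$. Define
\[
h_{k,i}:=\psi_{k,i}+\eta\rho_k^i\ee,\qquad c_k:=(1+k\delta^2)\ee-\delta\sum_{m=1}^k\psi_{m,0}\quad(0\leq k\leq q^2).
\]
We also allow $i=\infty$, with $\infty+1=\infty$, $\rho_k^\infty=0$ and $\psi_{k,\infty}=h_{k,\infty}=0$. A \emph{state} is a triple $(k,i,a)$ of one of the forms
\[
(0,\infty,a)\ \text{with }s_0\leq a\leq1,\qquad(k,i,s_k)\ \text{with }0<k<q^2,\ i\in\N\cup\{\infty\},\qquad(q^2,\infty,0).
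\]
For every state we prescribe
\begin{equation}\label{e:defT}
T\big((1-a)c_k+\delta h_{k,i}\big):=c_k+\delta h_{k,i+1}.
\end{equation}
We check that this prescription does not increase distances, which also shows that it is consistent.

For two states with the same $k$, this follows from the formulas
\[
\norm{h_{k,i}-h_{k,j}}^2=|\rho_k^i-\rho_k^j|+2-2\rho_k^{|i-j|}+\eta^2(\rho_k^i-\rho_k^j)^2,\qquad\norm{h_{k,i}}^2=1+\rho_k^i+\eta^2\rho_k^{2i},
\]
valid for finite $i,j$. Neither expression increases when $i$ and $j$ are raised by $1$. If $i=j=\infty$, the two images coincide.

Now take states $(k,i,a)$ and $(l,j,a')$ with $d:=l-k\geq1$, so that $a'\leq a/16$. Put $u:=\rho_k^i$, $u':=\rho_l^j$ and
\[
\xi:=c_k-c_l+\delta(h_{k,i}-h_{l,j}),\qquad\xi^+:=c_k-c_l+\delta(h_{k,i+1}-h_{l,j+1}).
\]
The two arguments in \eqref{e:defT} differ by $\xi-(ac_k-a'c_l)$, and the two images differ by $\xi^+$. It suffices to show that
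\begin{equation}\label{e:check}
\norm{\xi^+}^2-\norm\xi^2+2\langle\xi,ac_k-a'c_l\rangle\leq0 .
\end{equation}
The components of $\xi$ are $\xi_\ee=-d\delta^2+\eta\delta(u-u')$ along $\ee$, $\delta\psi_{k,i}$ in $H_k$ (absent if $k=0$), $\delta\psi_{m,0}$ in $H_m$ for $k<m<l$, and $\delta(\psi_{l,0}-\psi_{l,j})$ in $H_l$. For finite indices, $\norm{\psi_{k,i}}^2=1+u$ and $\norm{\psi_{l,0}-\psi_{l,j}}^2=3-3u'$. So, in all cases, passing from $\xi$ to $\xi^+$ changes the squared norm in $H_k$ by $-5\eta\delta au$ and that in $H_l$ by $15\eta\delta a'u'$. The $\ee$-coordinate changes by $-5\eta^2(au-a'u')$, and its modulus is at most $d\delta^2+\eta\delta$ before and after. Hence
\begin{align*}
\norm{\xi^+}^2-\norm\xi^2&\leq-5\eta\delta au+15\eta\delta a'u'+10\eta^2(au+a'u')(d\delta^2+\eta\delta)\\
&\leq\eta\delta a(u'-4u)+\tfrac14ad\delta^2 .
\end{align*}
Next, $\langle\xi,c_k\rangle=(1+k\delta^2)\xi_\ee-2\delta^2u$ and $\langle\xi,c_l\rangle=(1+l\delta^2)\xi_\ee-2\delta^2(u+d-u')$. The number $A:=a(1+k\delta^2)-a'(1+l\delta^2)$ lies in $[\frac78a,2a]$, so
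\[
2\langle\xi,ac_k-a'c_l\rangle\leq2A\xi_\ee+4a'd\delta^2\leq\eta\delta a\big(4u-\tfrac74u'\big)-\tfrac32ad\delta^2 .
\]
Adding the two estimates proves \eqref{e:check}. By the Kirszbraun-Valentine theorem, $T$ extends to a nonexpansive map on $H$. It fixes $p:=c_{q^2}$. With $x_0:=c_0=\ee$ we have $\norm p^2=6$ and $\norm{x_0-p}^2=3$, so we may take $N=3$.

\emph{The iteration.} Let $n_k:=t_{q+k}$. By \eqref{e:defT}, $x_n=c_0$ for $n\leq n_1$. For $0<k<q^2$ and $n_k\leq n<n_{k+1}$, the iteration applies the map $y\mapsto T((1-s_k)y)$, which is $(1-s_k)$-Lipschitz and fixes $c_k$. Thus $\|x_{n_{k+1}}-c_k\|\leq e^{-10}\norm{x_{n_k}-c_k}$. Since $\norm{c_k-c_{k-1}}\leq\sqrt3\delta$, induction gives $\norm{x_{n_k}-c_{k-1}}\leq\eta\delta$.

Fix $0<k<q^2$ and let $r_i:=\norm{x_{n_k+i}-c_k-\delta h_{k,i}}$. From $c_k+\delta h_{k,0}=c_{k-1}+(\delta^2+\eta\delta)\ee$ we get $r_0\leq3\eta\delta$. By \eqref{e:defT} and $\norm{h_{k,i}}\leq2$, we have $r_{i+1}\leq r_i+2s_k\delta$ as long as $n_k+i<n_{k+1}$. So $r_i\leq\delta/20$ for $i\leq\eta/s_k$.

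Let $L:=\lceil1/(1-\rho_k)\rceil\leq2/(5\eta qs_k)$. Then $\norm{h_{k,i+L}-h_{k,i}}^2\geq2-2/e>1$. Therefore $\norm{x_{n_k+i+L}-x_{n_k+i}}>\delta/2$ whenever $i+L\leq\eta/s_k$. This gives at least $\lfloor5\eta^2q/2\rfloor=\lfloor q/4000\rfloor$ fluctuations in $[n_k,n_{k+1})$, and \eqref{e:goal} follows.
\end{proof}

\begin{remark}\label{r:affine}
For the parameters of Theorem~\ref{t:cubic}, affine maps $T(y)=p+U(y-p)$ satisfy $V_2(x)\leq CN$ with an absolute constant $C$. The cubic growth is thus a nonlinear effect.

To see this, write $x_n-p=\pi_n(U)(x_0-p)+\pi'_n(U)p$, with polynomials $\pi_n,\pi_n'$ depending only on the parameters. By Sz.-Nagy's theorem \cite{SN}, the powers of the complexified contraction $U$ are compressions of the powers of a unitary operator. By the spectral theorem it is therefore enough to treat $H=\mathbb C$ and $U=\zeta$ with $|\zeta|=1$. Then $z(a)=(1-\zeta)p/(1+a-\zeta)$ and $|z'(a)|\leq N|1-\zeta|/(a^2+|1-\zeta|^2)$, so the curve has length at most $\pi N/2$. Replace $\delta_j$ by the length of $z$ on $[\mu_{m_{j+1}},\mu_{m_j}]$. Since $\norm{w_{n+1}-z_{n+1}}\leq\beta_{n+1}\norm{w_n-z_n}+\norm{z_{n+1}-z_n}$, the second claim of Lemma~\ref{l:square} still holds, and now $\sum_jd_j=O(N)$. Lemmas~\ref{l:speed}$(i)$ and~\ref{l:short} then bound the short increments for $r=2$. The long increments were bounded in $\ell^2$ in the proof of Theorem~\ref{t:main}.
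\end{remark}

Lemma~\ref{l:track} needs none of the conditions $(C_1)$--$(C_4)$. It also improves the rate of Theorem~\ref{t:DP} when no fluctuation bound is available.

\begin{theorem}\label{t:meta}
Let $N\in\N\setminus\{0\}$, and let $D,R:\N\to\N$ be monotone functions such that, for all $s\in\N$ and $n\geq R(s)$,
\[
\sum_{i=1}^{D(s)}(1-\beta_i)\geq s\qquad\text{and}\qquad\mu_n+\sum_{i\geq n}|\mu_{i+1}-\mu_i|\leq\frac1{s+1}.
\]
Then $x$ has the rate of metastability
\[
\Phi(k,f):=\chi\big(\phi^{(2304\kappa^2)}(16\kappa)\big),
\]
where $\kappa:=N(k+1)$, $\chi(s):=D\big(R(s)+\lceil2\ln(16\kappa)\rceil\big)$ and $\phi(s):=\max\{2s,32\kappa f(\chi(s))\}$.
\end{theorem}

\begin{proof}
Put $\varepsilon:=1/(k+1)$ and $s_j:=\phi^{(j)}(16\kappa)$. Since $0\leq E\leq N^2$, there is $j<2304\kappa^2$ such that $a:=2/s_j$ and $b:=2/s_{j+1}$ satisfy $\sqrt{\Delta(a,b)}\leq\varepsilon/48$. Note that $a-b\geq1/s_j$. Let $m:=R(s_j)$ and $n:=\chi(s_j)\leq\Phi(k,f)$. Then $n>m$ and $\sum_{i=m+1}^n(1-\beta_i)\geq2\ln(16\kappa)$, so $P(m,n)^{1/2}\leq1/(16\kappa)$.

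Keep $(\lambda_i)$, and replace $\beta_{i+1}=1/(1+\lambda_i\mu_i)$ by $\beta'_{i+1}:=1/(1+\lambda_i(\mu_i+b))$. This replaces $\mu_i$ by $\mu_i+b$, and $0\leq\beta_{i+1}-\beta'_{i+1}\leq b$. Let $w$ be the orbit for the new parameters with $w_m=y_m$, and let $i\in[n,f(n)]$. Lemma~\ref{l:track} applies to $w$ with the interval $[b,a]$. With Lemma~\ref{l:curve}$(i)$, it gives
\[
\norm{w_i-z(a)}\leq\frac{2N}{16\kappa}+6\sqrt{\Delta(a,b)}\leq\frac\varepsilon4 .
\]
Moreover, $\norm{y_i-w_i}\leq2Nb(i-m)\leq\varepsilon/8$ and $\norm{x_i-y_i}\leq2N\mu_{i-1}\leq\varepsilon/8$. So $\norm{x_i-z(a)}\leq\varepsilon/2$ throughout $[n,f(n)]$.
\end{proof}

\begin{remark}
Theorem~\ref{t:meta} covers all the parameters of Theorem~\ref{t:DP}. Let $B$ be a monotone function with $\sum_{i>B(s)}|\beta_i-\beta_{i-1}|\leq\frac1{s+1}$, and let $\ell,\Lambda$ be positive integers with $\lambda_n\geq1/\ell$ and $\sum|\lambda_{i+1}-\lambda_i|\leq\Lambda$. For $s\geq1$ and $n\geq B(s)$, the sequence $1/\beta_{n+1}-1$ is at most $\frac2{s+1}$ and has total variation at most $\frac4{s+1}$. Hence $\mu_n+\sum_{i\geq n}|\mu_{i+1}-\mu_i|\leq(6\ell+2\ell^2\Lambda)/(s+1)$, and we may take $R(s)=B(8\ell^2\Lambda(s+1))$. Neither lower bounds for the $\beta_n$ nor a Cauchy rate for $\sum|\lambda_{i+1}-\lambda_i|$ is needed.
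\end{remark}

We finish with the splitting algorithms. The definitions of $\tau_n$, $\mu_n$ and $K_r$ make sense for arbitrary $\lambda_n>0$.

\begin{corollary}\label{c:avg}
Let $T=(1-\alpha)\Id+\alpha T'$, with $T'$ nonexpansive and $\alpha\in(0,1]$. Let $(\beta_n)\subset(0,1]$ and $(\lambda_n)\subset(0,\frac1\alpha]$ satisfy $(C_1)$--$(C_3)$. Then the bounds of Theorem~\ref{t:main}$(i)$ hold for $(x_n)$ and for $(\beta_nx_n)$, with constants independent of $\alpha$.
\end{corollary}

\begin{proof}
The sequence is generated by \eqref{TKM} for $T'$, with parameters $(\beta_n)$ and $(\alpha\lambda_n)$, and $\Fix T'=\Fix T$. This change multiplies $\tau_n$ by $\alpha$ and divides $\mu_n$ by $\alpha$, for $n\geq0$. So it preserves each of $(C_1)$--$(C_4)$ and does not increase $K_r$. The bound for $(\beta_nx_n)$ was obtained in the proof of Theorem~\ref{t:main}$(i)$.
\end{proof}

Below, $J_{\gamma\mathsf A}=(\Id+\gamma\mathsf A)^{-1}$ denotes the resolvent of $\mathsf A$, and $R_{\gamma\mathsf A}=2J_{\gamma\mathsf A}-\Id$.

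\begin{corollary}
Let $\mathsf A$ be maximal monotone and assume $(C_1)$--$(C_3)$. The bounds of Theorem~\ref{t:main}$(i)$ hold for the following sequences.
\begin{enumerate}[$(i)$]
\item The forward-backward iterates
\[
x_{n+1}=(1-\lambda_n)\beta_nx_n+\lambda_nJ_{\gamma\mathsf A}\big(\beta_nx_n-\gamma\mathsf B(\beta_nx_n)\big),
\]
where $\mathsf B$ is $\delta$-cocoercive, $\gamma\in(0,2\delta]$, $\lambda_n\in(0,\frac{4\delta-\gamma}{2\delta}]$ and $p$ is a zero of $\mathsf A+\mathsf B$.
\item The three Douglas-Rachford sequences
\[
u_n=J_{\gamma\mathsf B}(\beta_nx_n),\qquad u'_n=J_{\gamma\mathsf A}(2u_n-\beta_nx_n),\qquad x_{n+1}=\beta_nx_n+\lambda_n(u'_n-u_n),
\]
where $\mathsf B$ is maximal monotone, $\gamma>0$, $\lambda_n\in(0,2]$ and $p\in\Fix(R_{\gamma\mathsf A}\circ R_{\gamma\mathsf B})$.
\end{enumerate}
\end{corollary}

\begin{proof}
We use the reductions of \cite{BCM,DP}. In $(i)$, the map $T=J_{\gamma\mathsf A}\circ(\Id-\gamma\mathsf B)$ has the form required in Corollary~\ref{c:avg} with $\alpha=\frac{2\delta}{4\delta-\gamma}$, and its fixed points are the zeros of $\mathsf A+\mathsf B$. In $(ii)$, take $\alpha=\frac12$ and $T'=R_{\gamma\mathsf A}\circ R_{\gamma\mathsf B}$. The points $u_n$ and $u_n'$ are the images of $\beta_nx_n$ under $J_{\gamma\mathsf B}$ and $J_{\gamma\mathsf A}\circ R_{\gamma\mathsf B}$. These maps are nonexpansive, so they do not increase the $r$-variation.
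\end{proof}

\end{document}
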